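\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\et}{\boldsymbol{\eta}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ead}{E_{ad}}
\newcommand{\What}{\widehat{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}
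\newcommand{\scp}[1]{\langle #1\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\score}{sc}
\DeclareMathOperator{\Gr}{Gr}

\title{Greedy reconstruction for linear systems:\\ minimal number of experiments and stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Buchwald, Ciaramella and Salomon proved that $K$ greedily designed controls determine $K$ unknown coefficients of the control matrix of an observable linear system. We strengthen this theorem in two ways, for linear systems with $P$ outputs, an identifiable ansatz, and a closed, bounded, convex set of controls with dense span. First, a deterministic retuning step makes the greedy algorithm return exactly the smallest possible number of controls, in exact arithmetic. It needs polynomially many rank computations if $P$ is fixed or the drift matrix is nonderogatory. Second, we quantify stability. We define a density $\rho(\delta)$ which bounds from below the number of experiments needed for a root-mean-square sensitivity above $\delta$. For every $d\ge1$, another greedy algorithm computes $O(dP^{1/d}\rho(\delta))+d$ controls whose measurement matrix has smallest singular value at least an explicit multiple of $\delta^{d-1}$. In the worst case, no method reaches this order with fewer than a constant times $P^{1/d}\rho(\delta)$ controls.
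\end{abstract}

\section{Introduction}\label{sec:intro}

When an operator in a controlled dynamical system is to be identified from laboratory data, the choice of the controls decides how many experiments are needed and how strongly measurement errors are amplified. Maday and Salomon \cite{MS} proposed to make this choice offline, by a greedy reconstruction (GR) algorithm. The unknown operator is expanded in $K$ given matrices. The algorithm visits them one at a time, and for each it computes a control that separates the new matrix from its best fit by the earlier ones.

The convergence theory of this method starts with Buchwald, Ciaramella and Salomon \cite{BCS}. For the control matrix of an observable linear system, they proved that the $K$ greedy controls make the Hessian of the online least-squares problem positive definite. In \cite{BCS2} they extended the argument to linearized problems and obtained local convergence of the Gauss--Newton method for nonlinear ones. These guarantees are qualitative, and they use $K$ controls although each experiment delivers $P$ numbers. A numerical test in \cite{BCS}, with an optimized variant (OGR), shows that far fewer controls can be enough.

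The number of experiments and their stability have both been studied in neighboring settings. For analytic models, generic experiments are known to be effective \cite{Sontag2r}. In particular, if some $m$ inputs determine a linearly parameterized analytic model, then almost all $m$-tuples do \cite{BHOT}. Random controls therefore reach the minimal number with probability one. This gives neither a deterministic construction nor a bound on the conditioning. For recovering a matrix with known sparsity pattern from matrix-vector products, Musco and Ramesh \cite{MR} showed that the degeneracy of the pattern essentially governs the number of queries, and they asked for a corresponding parameter for general linear families. Greedy selection with stability bounds is available for scalar observations \cite{CD,SEIM}, where at least $K$ samples are necessary.

Our purpose is to treat both questions for vector-valued observations, in the linear setting of \cite{BCS}. Throughout, the ansatz is identifiable and the admissible controls form a closed, bounded, convex set with dense span. Convexity is an additional hypothesis with respect to \cite{BCS}. It holds for energy and box constraints.

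The first result, Theorem~\ref{thm:min}, replaces $K$ by the exact minimum. Before adding a control, our algorithm tries to retune the existing ones by a local search. We show that when this search fails, no family of the current size can succeed. The search is polynomial if $P$ is fixed or if the drift matrix is nonderogatory, as almost every matrix is. The idea of a local search with a secondary objective goes back to Geelen's work on matrix completion \cite{Geelen}. If the drift has distinct real eigenvalues, the relevant matrix space is spanned by matrices of rank one, and the minimum can also be found by the methods of \cite{Lovasz,IKQS}. Our argument needs no rank-one structure.

The second result, Theorem~\ref{thm:stable}, replaces positive definiteness by an explicit lower bound on the smallest eigenvalue. It concerns a different greedy algorithm, which uses a moderate surplus of controls. The bound is expressed through a density $\rho(\delta)$, an approximate version of the shrunk-subspace obstruction from the theory of matrix spaces \cite{FR,IKQS}. Oversampling this density by a factor of order $dP^{1/d}$ gives a smallest singular value of order $\delta^{d-1}$. Theorem~\ref{thm:sharp} shows that the factor $P^{1/d}$ is necessary for this, in the worst case and for every method. The algorithm combines determinant exchange from optimal design \cite{Fedorov} with a quantitative form of a lemma of Flanders \cite{Flanders}.

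After fixing the notation in Section~\ref{sec:notation}, we recall the reconstruction problem and the limits of the GR algorithm in Section~\ref{sec:problem}. Section~\ref{sec:min} is devoted to the minimal number of controls and Section~\ref{sec:stable} to stability. Section~\ref{sec:concl} collects the conclusions.

\section{Notation}\label{sec:notation}

The Euclidean scalar product is $\scp{\cdot,\cdot}$. We write $\norm{\cdot}_2$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\ve_j$ for canonical vectors. For $k\le K$ we identify $\R^k$ with $\R^k\times\{0\}\subset\R^K$. The leading $k\times k$ block of a matrix $W$ is $W_{[1:k,1:k]}$. The orthogonal projector onto a subspace $Y$ is $\Pi_Y$, and $\Gr(p,P)$ is the compact manifold, of dimension $p(P-p)$, of the $p$-dimensional subspaces of $\R^P$. Submanifolds are smooth and embedded. A square matrix is \emph{nonderogatory} if its minimal and characteristic polynomials coincide. Finally, $L^2:=L^2(0,T;\R^M)$.

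\section{Linear-quadratic reconstruction problems}\label{sec:problem}

Let $A\in\R^{N\times N}$, $C\in\R^{P\times N}$, $\vy_0\in\R^N$ and $T>0$ be known. An experiment applies a control $\eps\in\Ead\subset L^2$ to the system
\begin{equation}\label{eq:ode}
\dot\vy(t)=A\vy(t)+B^\star\eps(t),\qquad \vy(0)=\vy_0,
\end{equation}
and returns $C\vy(T)$. The unknown matrix is $B^\star=B(\al^\star)$, where $B(\al):=\sum_{j=1}^K\alpha_jB_j$ and $B_1,\dots,B_K\in\R^{N\times M}$ are given. Define the bounded linear map $\Gamma:L^2\to\R^{P\times K}$ by
\[
\Gamma(\eps)\vv:=\int_0^TCe^{(T-t)A}B(\vv)\eps(t)\,dt .
\]
Then $C\vy(T)=Ce^{TA}\vy_0+\Gamma(\eps)\al^\star$. For a family of controls $\F=(\eps^1,\dots,\eps^m)$, the online least-squares problem with exact data is therefore
\begin{equation}\label{eq:online}
\min_{\al\in\R^K}\scp{\al-\al^\star,\What(\F)(\al-\al^\star)},
\qquad
\What(\F):=\sum_{\ell=1}^m\Gamma(\eps^\ell)^\top\Gamma(\eps^\ell).
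\end{equation}
We set $\sigma(\F):=\lambda_{\min}(\What(\F))^{1/2}$. Problem \eqref{eq:online} has a unique solution if and only if $\sigma(\F)>0$. In that case, a data error of Euclidean norm $\nu$ changes the solution by at most $\nu/\sigma(\F)$.

The following hypotheses are in force in the rest of the paper.

\begin{assumption}[Admissible controls and identifiability]\label{ass}
The set $\Ead$ is closed, bounded and convex, and its span is dense in $L^2$. The matrices $\mathcal O_N(C,A)B_j$, $j=1,\dots,K$, are linearly independent, where $\mathcal O_N(C,A)$ is the observability matrix with block rows $C,CA,\dots,CA^{N-1}$.
\end{assumption}

The second hypothesis is necessary for uniqueness. It holds if $(C,A)$ is observable and the $B_j$ are linearly independent, and also for the bases used in \cite{BCS} for non-observable systems. Since $\Ead$ is weakly compact, $\Gamma(\Ead)$ is compact and all maxima over $\Ead$ below are attained.

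We call $\mathcal Y(\vv):=\{\Gamma(\eps)\vv:\eps\in L^2\}$ the \emph{response space} of $\vv\in\R^K$. By Kalman's description of the reachable set \cite{SontagBook},
\begin{equation}\label{eq:kalman}
\mathcal Y(\vv)=C\,\mathrm{im}\,[\,B(\vv),\ AB(\vv),\ \dots,\ A^{N-1}B(\vv)\,].
\end{equation}
Assumption~\ref{ass} thus gives $\mathcal Y(\vv)\ne\{0\}$ for $\vv\neq0$, and
\[
0<\sigma_\infty:=\min_{\norm{\vv}_2=1}\max_{\eps\in\Ead}\norm{\Gamma(\eps)\vv}_2
\ \le\ \Lambda:=\max_{\eps\in\Ead}\norm{\Gamma(\eps)}_2 .
\]

In this notation, the GR algorithm performs two steps for each $k=1,\dots,K$. The \emph{fitting step} minimizes $\sum_{\ell<k}\norm{\Gamma(\eps^\ell)\vv}_2^2$ over $\vv\in\R^k$ with $v_k=-1$. The \emph{discriminatory step} takes for $\eps^k$ a maximizer of $\norm{\Gamma(\eps)\vv}_2^2$ over $\Ead$. The main theorem of \cite[Theorem~5.6]{BCS} states that, for observable systems, $\sigma(\eps^1,\dots,\eps^K)>0$.

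Let $m_\star$ be the smallest size of an admissible family with $\sigma(\F)>0$. Two examples show that the GR algorithm itself guarantees neither a number of controls close to $m_\star$ nor a reasonable value of $\sigma$.

\begin{example}[GR can need $K$ controls when one is enough]\label{ex:many}
Let $N=M=P=K$, $A$ be diagonal, $C=I$, $B_j=\ve_j\ve_j^\top$, and let $\Ead$ be the unit ball. Then $\Gamma(\eps)$ is diagonal, and its $j$th entry depends only on the $j$th component of $\eps$. By induction, the fitting step returns $-\ve_k$, and only the $k$th component of $\eps^k$ is nonzero. Hence none of the $K$ controls can be omitted. The same holds for OGR, which here only changes the order. However, the constant control $(KT)^{-1/2}(1,\dots,1)^\top$ shows that $m_\star=1$.
\end{example}

\begin{example}[GR can be exponentially ill conditioned]\label{ex:ill}
Let $N=P=T=1$, $A=0$, $C=1$, $M=K\ge2$, $B_j=\ve_j^\top$, and let $\Ead$ be given by $|\epsilon_j(t)|\le1$. The constant controls $\eps^k=\ve_k-\sum_{j<k}\ve_j$ form a valid run of GR, again with fitting vectors $-\ve_k$. They produce a classical ill-conditioned triangular matrix: the vector $(1,1,2,4,\dots,2^{K-2})^\top$ generates the data $(1,0,\dots,0)$. Hence $\sigma\le2^{2-K}$, whereas the controls $\eps^k=\ve_k$ give $\sigma=1$.
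\end{example}

To see what can be expected from any algorithm, observe that many experiments are needed if a large space of coefficients acts almost only on a small space of outputs.

\begin{definition}[Confined pairs and density]\label{def:rho}
Let $0\le\delta<\sigma_\infty$. A pair of subspaces $V\subset\R^K$, $Y\subset\R^P$ is \emph{$\delta$-confined} if
\[
\dist(\Gamma(\eps)\vv,Y)\le\delta\norm{\vv}_2\qquad\text{for all }\vv\in V,\ \eps\in\Ead .
\]
The \emph{density} $\rho(\delta)$ is the maximum of $\dim V/\dim Y$ over the $\delta$-confined pairs with $V\neq\{0\}$.
\end{definition}

Since $\delta<\sigma_\infty$, a confined pair with $V\ne\{0\}$ has $Y\ne\{0\}$. The function $\rho$ is nondecreasing, and $K/P\le\rho(\delta)\le K$.

\begin{lemma}[A lower bound for every design]\label{lem:lower}
An admissible family $\F$ of $m<\rho(\delta)$ controls satisfies $\sigma(\F)\le\sqrt m\,\delta$. In particular, $m_\star\ge\lceil\rho(0)\rceil$.
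\end{lemma}

\begin{proof}
Take a $\delta$-confined pair with $\dim V>m\dim Y$. Some unit vector $\vv\in V$ satisfies $\Pi_Y\Gamma(\eps^\ell)\vv=0$ for $\ell=1,\dots,m$. Then $\norm{\Gamma(\eps^\ell)\vv}_2\le\delta$ for every $\ell$.
\end{proof}

\section{Greedy reconstruction with a minimal number of controls}\label{sec:min}

\subsection{The algorithm}

In Example~\ref{ex:many}, a small change of the first control would make all the others unnecessary. We now add a step that looks for such changes.

By Assumption~\ref{ass} there are $\et^1,\dots,\et^n\in\Ead$, with $n\le KP$, such that $\Gamma(\et^1),\dots,\Gamma(\et^n)$ is a basis of $\Gamma(L^2)$. We regard these controls as part of the input. The response space $\mathcal Y(\vv)$ is the column space of
\[
R(\vv):=[\,\Gamma(\et^1)\vv,\ \dots,\ \Gamma(\et^n)\vv\,]\in\R^{P\times n}.
\]
A family $\F$ \emph{resolves $k$ coefficients} if $\What(\F)_{[1:k,1:k]}$ is positive definite. Every family resolves $0$ coefficients. If $\F$ resolves $k-1$ but not $k$ coefficients, the kernel of $\What(\F)_{[1:k,1:k]}$ is a line, spanned by the solution $\vv$ of the fitting step. We define the \emph{score}
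\[
\score_k(\F):=
\begin{cases}
0&\text{if $\F$ does not resolve $k-1$ coefficients},\\
\rank R(\vv)&\text{if $\F$ resolves $k-1$ but not $k$ coefficients},\\
P+1&\text{if $\F$ resolves $k$ coefficients}.
\end{cases}
\]
In the middle case the score lies in $\{1,\dots,P\}$.

Fix an integer $q\ge0$ and put $D:=P^2+P+1$. A \emph{neighbor} of $\F=(\eps^1,\dots,\eps^m)$ is a family
\begin{equation}\label{eq:neighbor}
\biggl(\frac{\eps^\ell+\sum_{i}s_{\ell,i}\,\et^i}{1+\sum_is_{\ell,i}}\biggr)_{\ell=1}^m,
\end{equation}
where $\vs=(s_{\ell,i})\in\{0,1,\dots,D\}^{m\times n}$ has at most $q+1$ nonzero entries. By convexity, the neighbors of an admissible family are admissible. The denominators do not affect the score.

The required size of $q$ depends on how much the response spaces can vary. Let $q_0$ be the largest dimension of a submanifold of some $\Gr(p,P)$ all of whose points are response spaces.

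\begin{lemma}[Variability of the response spaces]\label{lem:q}
We have $q_0\le\lfloor P^2/4\rfloor$. If $A$ is nonderogatory, then $q_0=0$.
\end{lemma}

\begin{proof}
The first claim follows from $p(P-p)\le\lfloor P^2/4\rfloor$. By \eqref{eq:kalman}, each response space has the form $CU$ with $U$ invariant under $A$. The invariant subspaces of a nonderogatory matrix correspond to the monic divisors of its minimal polynomial, so there are finitely many of them.
\end{proof}

The resulting minimal greedy reconstruction (MGR) method is Algorithm~\ref{alg:mgr}.

\begin{algorithm}[ht]
\caption{Minimal Greedy Reconstruction Algorithm}\label{alg:mgr}
\begin{algorithmic}[1]
\REQUIRE The matrices $B_1,\dots,B_K$, the controls $\et^1,\dots,\et^n$, and an integer $q\ge q_0$.
\STATE Let $\F$ be the empty family.
\FOR{$k=1,\dots,K$}
\WHILE{$\score_k(\F)\le P$}
\STATE \underline{Fitting step}: Compute $\vv\in\R^k$ spanning the kernel of $\What(\F)_{[1:k,1:k]}$.
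\IF{some neighbor $\F'$ of $\F$ has $\score_k(\F')>\score_k(\F)$}
\STATE \underline{Retuning step}: Replace $\F$ by $\F'$.
\ELSE
\STATE \underline{Discriminatory step}: Append to $\F$ a maximizer of $\norm{\Gamma(\eps)\vv}_2^2$ over $\Ead$.
\ENDIF
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

The algorithm inspects only a few families before it adds a control. Can it overlook a better family of the same size? The next lemma shows that it cannot.

\begin{lemma}[Local failure implies global failure]\label{lem:global}
Let $q\ge q_0$, and let $\F$ consist of $m\geq1$ controls with $p:=\score_k(\F)\in\{1,\dots,P\}$. Assume that no neighbor of $\F$ has a larger score. Then no family of $m$ controls in $L^2$ resolves $k$ coefficients. Moreover, $\rho(0)>m-q_0$.
\end{lemma}

\begin{proof}
For $\vs\in\R^{m\times n}$, let $G(\vs)\in\R^{mP\times k}$ be obtained by stacking the first $k$ columns of
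\[
\Gamma(\eps^\ell)+\sum_{i=1}^ns_{\ell,i}\Gamma(\et^i),\qquad\ell=1,\dots,m .
\]
Every family of $m$ controls produces one of these matrices. For the first claim we must therefore show that $G(\vs)$ has a nontrivial kernel for all $\vs$. For a set $J$ of index pairs $(\ell,i)$, let $\R^J$ be the space of all $\vs$ supported in $J$.

\emph{Step 1: from the neighbors to coordinate subspaces.}
Choose $k-1$ rows of $G(0)$ whose first $k-1$ columns form an invertible matrix. Let $\vv(\vs)\in\R^k$ be the vector of signed maximal minors of the same rows of $G(\vs)$, and let $\Delta(\vs)$ be its last entry. Then $\Delta(0)\ne0$. Whenever $\Delta(\vs)\neq0$, the vector $\vv(\vs)$ spans the kernel of the chosen rows. Each variable occurs in at most $P$ rows, so the entries of $\vv(\vs)$ have degree at most $P$ in each variable.

Let $|J|\le q+1$, and let $\vs\in\R^J$ have entries in $\{0,\dots,D\}$ and satisfy $\Delta(\vs)\ne0$. The neighbor \eqref{eq:neighbor} resolves $k-1$ coefficients and has score at most $p$. Consequently
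\begin{equation}\label{eq:onJ}
G(\vs)\vv(\vs)=0\qquad\text{and}\qquad\rank R(\vv(\vs))\le p .
\end{equation}
Multiply the entries of $G(\vs)\vv(\vs)$, and the minors of order $p+1$ of $R(\vv(\vs))$ if there are any, by $\Delta(\vs)$. The products vanish on the whole grid $\{0,\dots,D\}^J$. Their degree in each variable is at most $\max\{2P+1,P^2+P\}\le D$, so they vanish on $\R^J$. Since $\Delta(0)\ne0$, it follows that \eqref{eq:onJ} holds for all $\vs\in\R^J$.

Fix $p$ linearly independent columns of $R(\vv(0))$. Let $\Omega\subset\R^{m\times n}$ be the open set on which the same columns of $R(\vv(\vs))$ are independent, and let $Y(\vs)$ be their span. The map $Y:\Omega\to\Gr(p,P)$ is smooth. By \eqref{eq:onJ},
\begin{equation}\label{eq:Ys}
Y(\vs)=\mathcal Y(\vv(\vs))\qquad\text{for }\vs\in\Omega_J:=\Omega\cap\R^J,\quad|J|\le q+1 .
\end{equation}

\emph{Step 2: a manifold that contains the response spaces in every coordinate direction.}
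Among the sets $J$ with $|J|\le q+1$ for which $Y|_{\Omega_J}$ has an injective differential at some point, choose one of maximal cardinality. The empty set qualifies. Near such a point, the image of $Y|_{\Omega_J}$ is a submanifold of dimension $|J|$. By \eqref{eq:Ys} it consists of response spaces, and hence $|J|\le q_0\le q$.

For $Z\in\Gr(p,P)$ put $V_Z:=\{\vv\in\R^k:(I-\Pi_Z)R(\vv)=0\}$. The dimension of $V_Z$ is upper semicontinuous in $Z$. In the nonempty open subset of $\Omega_J$ where the differential is injective, choose a point $\vs^0$ minimizing $\dim V_{Y(\vs)}$, and call the minimum $h$. Then $Y$ maps a small neighborhood of $\vs^0$ in $\Omega_J$ onto a submanifold $\mathcal M$ of dimension $|J|$, and $\dim V_Z=h$ for all $Z\in\mathcal M$.

We claim that for every index pair $u$,
\begin{equation}\label{eq:inM}
Y(\vs^0+t\ve_u)\in\mathcal M\qquad\text{for all small }|t| .
\end{equation}
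This is clear for $u\in J$. For $u\notin J$ we have $|J\cup\{u\}|\le q+1$. By the maximality of $J$, the differential of $Y|_{\Omega_{J\cup\{u\}}}$ has rank at most $|J|$ everywhere, and hence exactly $|J|$ near $\vs^0$. By the constant rank theorem, $Y$ maps a neighborhood of $\vs^0$ in $\Omega_{J\cup\{u\}}$ into a submanifold of dimension $|J|$. The image of a small neighborhood of $\vs^0$ in $\Omega_J$ is open in this submanifold and is contained in $\mathcal M$. This proves \eqref{eq:inM}.

\emph{Step 3: a submersion.}
Consider the set
\[
\mathcal I:=\{(Z,\vv,\vs):\ Z\in\mathcal M,\ \vv\in V_Z,\ \rank R(\vv)=p,\ \vs\in\R^{m\times n},\ G(\vs)\vv=0\}.
\]
The pairs $(Z,\vv)$ satisfying the first three conditions form an open subset of a vector bundle of rank $h$ over $\mathcal M$. Write $\Gamma(\eps^\ell)=\sum_ic_{\ell,i}\Gamma(\et^i)$. The equation $G(\vs)\vv=0$ says that each of the $m$ vectors $(c_{\ell,i}+s_{\ell,i})_{i=1}^n$ lies in $\ker R(\vv)$, a space of constant dimension $n-p$. Therefore $\mathcal I$ is a submanifold, and
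\[
\dim\mathcal I=|J|+h+m(n-p).
\]
By \eqref{eq:onJ}, \eqref{eq:Ys} and \eqref{eq:inM}, for each $u$ the curve
\[
t\mapsto\bigl(Y(\vs^0+t\ve_u),\ \vv(\vs^0+t\ve_u),\ \vs^0+t\ve_u\bigr)
\]
lies in $\mathcal I$ for small $|t|$. All these curves pass through the same point at $t=0$. Hence the projection $\mathcal I\to\R^{m\times n}$ has a surjective differential there, and its image contains an open set. The polynomial $\det(G(\vs)^\top G(\vs))$ vanishes on that set, and so it vanishes identically. This is the first claim.

Rescaling $\vv$ preserves $\mathcal I$, so the differential of the projection has a nontrivial kernel. Thus $\dim\mathcal I\ge mn+1$, which gives
\[
h\ge mp+1-|J|>(m-q_0)p .
\]
For $Z=Y(\vs^0)$, the pair $(V_Z,Z)$ is $0$-confined and $V_Z\ne\{0\}$. The second claim follows.
\end{proof}

We can now state our first main result.

\begin{theorem}[Convergence with the minimal number of controls]\label{thm:min}
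Let Assumption~\ref{ass} hold and let $q\ge q_0$. Every run of Algorithm~\ref{alg:mgr} returns an admissible family $\F$ of exactly $m_\star$ controls such that $\What(\F)$ is positive definite. In particular, $\al^\star$ is the only solution of \eqref{eq:online}.

The algorithm solves $m_\star$ discriminatory problems and examines at most $KP(1+KnD)^{q+1}$ neighbors. One can always take $q=\lfloor P^2/4\rfloor$, and one can take $q=0$ if $A$ is nonderogatory.
\end{theorem}

\begin{proof}
Suppose that $\F$ resolves $k-1$ coefficients at the start of iteration $k$, as it does for $k=1$. Then $\score_k(\F)\ge1$. A retuning step increases the score. A discriminatory step appends a control with $\Gamma(\eps)\vv\ne0$, because $\sigma_\infty>0$. As $\vv$ spans the old kernel, the score becomes $P+1$. Hence the while loop ends after at most $P$ passes, with $k$ coefficients resolved. By induction, the final matrix $\What(\F)$ is positive definite.

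Whenever a control is appended to a family of size $m$, we have $m_\star\ge m+1$. This is trivial for $m=0$ and follows from Lemma~\ref{lem:global} otherwise. The final family thus has at most $m_\star$ members, and so exactly $m_\star$.

At most one control is appended for each $k$, and a family of $m\le K$ controls has at most $(1+mnD)^{q+1}$ neighbors. This gives the bound on the work. The last sentence is Lemma~\ref{lem:q}.
\end{proof}

\begin{corollary}[Value of the minimal number]\label{cor:formula}
We have $\lceil\rho(0)\rceil\le m_\star\le\lceil\rho(0)\rceil+q_0$. In particular, $m_\star=\lceil\rho(0)\rceil$ if $A$ is nonderogatory. If in addition $(C,A)$ is observable and $K=NM$, then
\[
m_\star=\max_{U}\Bigl\lceil\frac{M\dim U}{\dim CU}\Bigr\rceil ,
\]
where $U$ runs over the nonzero $A$-invariant subspaces.
\end{corollary}

\begin{proof}
The lower bound is in Lemma~\ref{lem:lower}. The upper bound is trivial if $m_\star=1$. Otherwise, Lemma~\ref{lem:global} applied at the last discriminatory step gives $\rho(0)>m_\star-1-q_0$.

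By \eqref{eq:kalman}, $\mathcal Y(\vv)\subset Y$ holds exactly when the columns of $B(\vv)$ lie in the largest invariant subspace $U$ with $CU\subset Y$. For $K=NM$ these vectors $\vv$ form a space of dimension $M\dim U$. Hence $\rho(0)=\max_UM\dim U/\dim CU$.
\end{proof}

For $P\le N$, $K=NM$ and generic $A$ and $C$, one has $\dim CU=\min\{P,\dim U\}$, so $m_\star=\lceil NM/P\rceil$. For $N=M=P=10$ this gives ten controls instead of one hundred, in agreement with the rank growth observed for OGR in \cite[Section~6.1]{BCS}.

\begin{remark}[Dependence on $P$]
Evaluating a score takes a few rank and kernel computations, so the search is polynomial for fixed $P$ and for nonderogatory $A$. For $A=0$, $C=I$ and $P=K$, deciding whether $m_\star=1$ means deciding whether a given space of square matrices contains an invertible one. This is Edmonds' problem \cite{Edmonds,Lovasz}, for which we know of no deterministic polynomial algorithm.
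\end{remark}

\section{Stable greedy reconstruction}\label{sec:stable}

Algorithm~\ref{alg:mgr} relies on exact ranks, and Theorem~\ref{thm:min} gives no lower bound on $\sigma(\F)$. Lemma~\ref{lem:lower} explains why additional controls may be needed: if $\rho(\delta)>m_\star$ for a small $\delta$, every minimal family is poorly conditioned. We now construct families whose size is governed by $\rho(\delta)$.

\subsection{The algorithm}

The stable greedy reconstruction (SGR) algorithm works in stages. At stage $j$, a subspace $V_j\subset\R^K$ contains the coefficients that are still poorly determined, and their responses lie close to a subspace $Y_j\subset\R^P$. The stage designs controls for the compressed map
\[
\Gamma_j(\eps):=\Pi_{Y_j}\Gamma(\eps)|_{V_j}:V_j\to Y_j ,
\]
which we regard as a matrix in orthonormal bases. Given a parameter $\theta>0$ and the current controls $\eps^1,\dots,\eps^{m_j}$ of this stage, put
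\begin{equation}\label{eq:HS}
H:=\theta^2I+\sum_{\ell=1}^{m_j}\Gamma_j(\eps^\ell)^\top\Gamma_j(\eps^\ell),
\qquad
S_\ell:=\Gamma_j(\eps^\ell)H^{-1}\Gamma_j(\eps^\ell)^\top .
\end{equation}
The eigenvalues of $S_\ell$ lie in $[0,1)$, and $\tr S_\ell$ measures how much the regularized least-squares fit depends on the $\ell$th experiment. The discriminatory step uses the seminorm
\begin{equation}\label{eq:g}
g_\ell(\eps):=\norm{(I-S_\ell)^{1/2}\,\Gamma_j(\eps)\,H^{-1/2}}_F .
\end{equation}

\begin{algorithm}[ht]
\caption{Stable Greedy Reconstruction Algorithm}\label{alg:sgr}
\begin{algorithmic}[1]
\REQUIRE The matrices $B_1,\dots,B_K$, a tolerance $\delta\in(0,\sigma_\infty)$, and a factor $r\ge2$.
\STATE Set $\theta=\delta/(20P^2)$, $V_1=\R^K$, $Y_1=\R^P$ and $j=1$.
\WHILE{$V_j\ne\{0\}$}
\STATE Set $k_j=\dim V_j$, $p_j=\dim Y_j$, $m_j=\lceil2rk_j/p_j\rceil$, and pick any $\eps^1,\dots,\eps^{m_j}\in\Ead$.
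\LOOP
\STATE \underline{Selection step}: Form \eqref{eq:HS} and choose $\ell$ minimizing $\tr S_\ell$.
\STATE \underline{Discriminatory step}: Find a maximizer $\widehat\eps$ of $g_\ell^2$ over $\Ead$.
\STATE If $g_\ell(\widehat\eps)\le5p_j^2$, leave the loop.
\STATE \underline{Retuning step}: Replace $\eps^\ell$ by a point of the segment $[\eps^\ell,\widehat\eps]$ maximizing $\det H$.
\ENDLOOP
\STATE Store $\F_j=(\eps^1,\dots,\eps^{m_j})$ and $H_j=H$.
\STATE Let $Y_{j+1}\subset Y_j$ be spanned by the eigenvectors of $S_\ell$ with eigenvalue $>1/2$.
\STATE Let $V_{j+1}\subset V_j$ be spanned by the eigenvectors of $H_j$ with eigenvalue $\le2\theta^2$.
\STATE Increase $j$ by one.
\ENDWHILE
\RETURN the concatenation $\F$ of the families $\F_j$.
\end{algorithmic}
\end{algorithm}

As in GR, the discriminatory step of Algorithm~\ref{alg:sgr} maximizes a convex quadratic form over $\Ead$. If $\Ead$ is a ball centered at the origin, this is an eigenvalue problem of size $n$. The retuning step maximizes a polynomial of degree at most $2p_j$ on an interval. The algorithm does not need to know $\rho(\delta)$.

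\subsection{Convergence analysis}

Flanders' lemma \cite{Flanders} says that if a matrix has maximal rank in a real matrix space, then every element of the space maps its kernel into its range. The following lemma is a quantitative counterpart, in which the rank is replaced by a regularized determinant.

\begin{lemma}[Gain of a retuning step]\label{lem:gain}
If $g_\ell(\widehat\eps)>5p_j^2$, then the retuning step multiplies $\det H$ by more than $4$.
\end{lemma}

\begin{proof}
Write $k=k_j$ and $p=p_j$. Since $g_\ell(\eps^\ell)^2=\tr((I-S_\ell)S_\ell)\le p/4$, the triangle inequality gives $g_\ell(\widehat\eps-\eps^\ell)>4p^2$.

Let $Q$ be obtained by stacking $\theta I,\Gamma_j(\eps^1),\dots,\Gamma_j(\eps^{m_j})$ and multiplying on the right by $H^{-1/2}$. Its columns are orthonormal, and the diagonal block of $QQ^\top$ belonging to $\eps^\ell$ is $S_\ell$. Let $Z$ have the same size as $Q$, with $\Gamma_j(\widehat\eps-\eps^\ell)H^{-1/2}$ in the rows belonging to $\eps^\ell$ and zeros elsewhere. Then
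\[
\norm{(I-QQ^\top)Z}_F^2=\tr\bigl(Z^\top(I-QQ^\top)Z\bigr)=g_\ell(\widehat\eps-\eps^\ell)^2 .
\]
Let $H(t)$ be the matrix $H$ with $\eps^\ell$ replaced by $(1-t)\eps^\ell+t\widehat\eps$, and let $\omega(t)$ be the exterior product of the $k$ columns of $Q+tZ$. By the Cauchy--Binet formula,
\[
\norm{\omega(t)}_2^2=\det H(t)/\det H .
\]
Only $p$ rows depend on $t$, so $\omega$ is a vector polynomial of degree at most $p$. Expand $\omega'(0)$ by the product rule, in an orthonormal basis that extends the columns of $Q$. This gives
\[
\norm{\omega'(0)}_2^2=(\tr Q^\top Z)^2+\norm{(I-QQ^\top)Z}_F^2>(4p^2)^2 .
\]
Markov's inequality \cite[Chapter~4]{DL} states that $\max_{[0,1]}|f'|\le2p^2\max_{[0,1]}|f|$ for real polynomials $f$ of degree at most $p$. Applied to the component of $\omega$ along $\omega'(0)$, it yields $\max_{[0,1]}\norm{\omega}_2>2$.
\end{proof}

\begin{lemma}[Outcome of one stage]\label{lem:stage}
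Let $V_j$ and $Y_j$ be nonzero. Then stage $j$ ends after at most $k_j\log_4(1+m_j\Lambda^2/\theta^2)$ retuning steps. Moreover, $\dim Y_{j+1}<p_j/r$, and
\begin{equation}\label{eq:stage}
\norm{(\Pi_{Y_j}-\Pi_{Y_{j+1}})\Gamma(\eps)\vv}_2^2\le50\,p_j^4\,\scp{\vv,H_j\vv}
\qquad\text{for all }\vv\in V_j,\ \eps\in\Ead .
\end{equation}
\end{lemma}

\begin{proof}
The controls stay admissible by convexity. Hence the eigenvalues of $H$ stay between $\theta^2$ and $\theta^2+m_j\Lambda^2$, and Lemma~\ref{lem:gain} bounds the number of steps.

We have $\sum_\ell\tr S_\ell=\tr(I-\theta^2H^{-1})<k_j$. The selected index therefore satisfies
\[
\tfrac12\dim Y_{j+1}\le\tr S_\ell<k_j/m_j\le p_j/(2r).
\]
Finally, $I-S_\ell\succeq\frac12(\Pi_{Y_j}-\Pi_{Y_{j+1}})$ on $Y_j$. The left side of \eqref{eq:stage} is thus at most $2g_\ell(\eps)^2\norm{H_j^{1/2}\vv}_2^2$, and $g_\ell(\eps)\le5p_j^2$ when the loop is left.
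\end{proof}

These two lemmas lead to our second main result.

\begin{theorem}[Convergence with a stability bound]\label{thm:stable}
Let Assumption~\ref{ass} hold, let $0<\delta<\sigma_\infty$ and $r\ge2$, and let $d\ge1$ be an integer with $r^d\ge P$. Put $\overline m:=\lceil2r\rho(\delta)\rceil$. Algorithm~\ref{alg:sgr} stops after at most $d$ stages and at most $dK\log_4(1+400P^4\overline m\Lambda^2/\delta^2)$ retuning steps. It returns an admissible family $\F$ of at most $d\,\overline m$ controls, and
\begin{equation}\label{eq:stable}
\sigma(\F)\ \ge\ \frac{\sigma_\infty}{11P^2}\left(\frac{\delta}{21P^2\sqrt{\overline m}\,\Lambda}\right)^{d-1}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the number of controls.}
Suppose that stages $1,\dots,j-1$ have been completed, and let $\vv\in V_j$ and $\eps\in\Ead$. For $i<j$ we have $\vv\in V_{i+1}$, and so $\scp{\vv,H_i\vv}\le2\theta^2\norm{\vv}_2^2$. Also $p_i\le2^{1-i}P$. Summing \eqref{eq:stage} over $i<j$ gives
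\begin{equation}\label{eq:conf}
\dist(\Gamma(\eps)\vv,Y_j)^2\le100\,\theta^2\sum_{i<j}p_i^4\,\norm{\vv}_2^2\le\tfrac4{15}\,\delta^2\norm{\vv}_2^2 .
\end{equation}
Hence $(V_j,Y_j)$ is $\delta$-confined. If $V_j\neq\{0\}$, then $Y_j\ne\{0\}$, so stage $j$ is well defined. Moreover $k_j/p_j\le\rho(\delta)$, and so $m_j\le\overline m$.

If stage $d$ is executed, then $\dim Y_{d+1}<P/r^d\le1$. Thus $Y_{d+1}=\{0\}$, which forces $V_{d+1}=\{0\}$. The number $d'$ of stages is therefore at most $d$. The bound on the retuning steps follows from Lemma~\ref{lem:stage}.

\emph{Step 2: what each stage determines.}
Let $G_j$ be the matrix obtained by stacking $\Pi_{Y_j}\Gamma(\eps)$ for $\eps\in\F_j$. It acts on all of $\R^K$, and $\norm{G_j}_2\le L:=\sqrt{\overline m}\,\Lambda$. For $\vv\in V_j$ we have $\scp{\vv,H_j\vv}=\theta^2\norm{\vv}_2^2+\norm{G_j\vv}_2^2$. Set $\theta_j:=\theta$ for $j<d$ and $\theta_d:=\sigma_\infty/(10P^2)$. We claim that
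\begin{equation}\label{eq:each}
\norm{G_j\vv}_2\ge\theta_j\norm{(I-\Pi_{V_{j+1}})\vv}_2\qquad\text{for }\vv\in V_j,\quad j\le d' .
\end{equation}
For $j<d$ this follows from the definition of $V_{j+1}$. For $j=d$ we use $Y_{d+1}=\{0\}$. If $\vv\in V_d$ is a unit vector, then \eqref{eq:stage} and \eqref{eq:conf} give
\[
\sigma_\infty^2\le\max_{\eps\in\Ead}\norm{\Gamma(\eps)\vv}_2^2
\le\tfrac4{15}\delta^2+50P^4\bigl(\theta^2+\norm{G_d\vv}_2^2\bigr)
\le\tfrac12\sigma_\infty^2+50P^4\norm{G_d\vv}_2^2 ,
\]
because $50P^4\theta^2=\delta^2/8$ and $\delta<\sigma_\infty$. This proves \eqref{eq:each}.

\emph{Step 3: forward substitution.}
Let $\vv\in\R^K$ and $\beta:=\scp{\vv,\What(\F)\vv}^{1/2}$, so that $\norm{G_j\vv}_2\le\beta$ for every $j$. Write $\vv=\vv_1+\dots+\vv_{d'}$ with $\vv_j:=(\Pi_{V_j}-\Pi_{V_{j+1}})\vv$, and put $b_j:=\beta+L\sum_{i\le j}\norm{\vv_i}_2$. Applying \eqref{eq:each} to $\Pi_{V_j}\vv=\vv-\sum_{i<j}\vv_i$ gives $\theta_j\norm{\vv_j}_2\le b_{j-1}$. Hence $b_j\le(1+L/\theta_j)b_{j-1}$. Since $b_0=\beta$ and $\delta<\sigma_\infty\le L$, we obtain
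\[
L\norm{\vv}_2\le b_{d'}\le\beta\prod_{j=1}^d\Bigl(1+\frac L{\theta_j}\Bigr)
\le\beta\,\Bigl(\frac{21P^2L}{\delta}\Bigr)^{d-1}\frac{11P^2L}{\sigma_\infty}.
\]
This is \eqref{eq:stable}.
\end{proof}

For a given $d$, the natural choice is $r=\max\{2,P^{1/d}\}$. In Example~\ref{ex:ill} we have $P=\sigma_\infty=1$, and the theorem gives $\sigma(\F)\ge1/11$ with $4K$ controls. Together with Lemma~\ref{lem:lower}, it also compares the algorithm with any other design.

\begin{corollary}[Comparison with an arbitrary design]\label{cor:compare}
Suppose that some admissible family $\F_0$ of $m_0$ controls satisfies $\sigma(\F_0)\ge\sigma_0>0$. Let $r\ge2$ and $r^d\ge P$, with $d\geq1$. Then Algorithm~\ref{alg:sgr} with $\delta=\sigma_0/(2\sqrt{m_0})$ returns at most $3drm_0$ controls, and
\[
\sigma(\F)\ge\frac{\sigma_\infty}{11P^2}\left(\frac{\sigma_0}{73P^2\sqrt r\,m_0\,\Lambda}\right)^{d-1}.
\]
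\end{corollary}

\begin{proof}
We have $\sigma_\infty\ge\sigma_0/\sqrt{m_0}>\delta$. Since $\sigma(\F_0)>\sqrt{m_0}\,\delta$, Lemma~\ref{lem:lower} gives $\rho(\delta)\le m_0$. Hence $\overline m\le3rm_0$. Now apply Theorem~\ref{thm:stable} and use $42\sqrt3<73$.
\end{proof}

The case $d=2$ says that $O(\sqrt P\,m_0)$ controls match the best design of size $m_0$, up to the factor $\Lambda/\sigma_\infty$ and a polynomial in $P$ and $m_0$. The ratio $\Lambda/\sigma_\infty$ reflects the choice of the basis. By John's theorem \cite{John}, applied to the norm $\vv\mapsto\max_{\eps\in\Ead}\norm{\Gamma(\eps)\vv}_2$, the ansatz space has a basis for which this ratio is at most $\sqrt K$. At the other end of the range, $r=2$ needs only $O(m_0\log(2P))$ controls, with an exponent $d-1\le\log_2P$.

\begin{remark}[Linearized reconstruction of the drift]
Apart from the statements on nonderogatory $A$, Theorems~\ref{thm:min} and~\ref{thm:stable} use only the hypotheses on $\Ead$, the linearity and boundedness of $\Gamma$, and $\sigma_\infty>0$. For the drift of a linear system with zero initial state \cite[Section~5]{BCS2}, the Jacobian of the output with respect to the coefficients is also linear in the control. Both theorems therefore apply to the Gauss--Newton matrix at the linearization point, provided that $\sigma_\infty>0$ there.
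\end{remark}

\subsection{Sharpness of the trade-off}

Is the factor $P^{1/d}$ in Theorem~\ref{thm:stable} a weakness of the algorithm? We show that it is not. The example is built from the following pairs of matrix spaces.

\begin{lemma}[A generic pair of matrix spaces]\label{lem:flag}
Let $M$ be a positive multiple of $4$ and let $p\ge M$. There are subspaces $\mathcal W\subset\mathcal E\subset\R^{p\times M}$, of dimensions $pM/4$ and $pM/2$, and a number $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every subspace $X\subset\R^M$ with $\dim X<M/8$ and every $F\in\R^{p\times M}$, some $w\in\mathcal W$ agrees with $F$ on $X$ and satisfies $\norm w_F\le\norm F_F/\gamma$.
\item[(b)] For every subspace $Y\subset\R^p$ with $\dim Y\le p/4$, the inequality $\norm{(I-\Pi_Y)F}_2\ge\gamma\norm F_F$ holds on a subspace of $\mathcal E$ of codimension at most $4\dim Y/M$.
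\end{enumerate}
\end{lemma}

\begin{proof}
Apply a Haar-random orthogonal transformation of $\R^{p\times M}$ to a fixed nested pair of the given dimensions. Then $\mathcal W^\perp$ and $\mathcal E$ are uniformly distributed, with codimensions $pM/4$ and $pM/2$.

A uniformly distributed subspace of codimension $h$ has the law of the kernel of a Gaussian linear map into $\R^h$. Vanishing on $t$ linearly independent matrices imposes $th$ independent linear conditions on that map. Suppose that a set of independent $t$-tuples is smoothly parameterized by a manifold of dimension less than $th$. The maps that vanish on one of these tuples then form the smooth image of a manifold of lower dimension than the space of all maps. Hence, almost surely, the subspace contains none of the tuples.

For $1\le i<M/8$, the matrices of rank $i$ form a manifold of dimension $i(p+M-i)<pM/4$. Almost surely $\mathcal W^\perp$ contains none of them. Then the restriction map $\mathcal W\to\mathrm{Hom}(X,\R^p)$ is onto for every $X$ as in (a). Indeed, otherwise some nonzero matrix $F=F\Pi_X$ would be orthogonal to $\mathcal W$.

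Next let $1\le y\le p/4$ and $t:=\lfloor4y/M\rfloor+1$. The tuples $(Y,F_1,\dots,F_t)$, with $Y\in\Gr(y,p)$ and independent matrices $F_i$ whose columns lie in $Y$, form a manifold of dimension at most $yp+tyM<tpM/2$. Hence, almost surely, for every $Y\in\Gr(y,p)$ the map $F\mapsto(I-\Pi_Y)F$ on $\mathcal E$ has a kernel of dimension less than $t$. Its $t$th smallest singular value is therefore positive.

Fix a pair with all these properties. Singular values are continuous and Grassmannians are compact. So the right inverses in (a) are uniformly bounded, and the singular values just considered are uniformly bounded below. For (b) we take the orthogonal complement of the right singular vectors of the $t-1$ smallest singular values, and use $\norm{\cdot}_F\le\sqrt M\norm{\cdot}_2$. The cases $X=\{0\}$ and $Y=\{0\}$ are immediate.
\end{proof}

\begin{theorem}[The oversampling factor $P^{1/d}$ is necessary]\label{thm:sharp}
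Let $d\ge1$, let $M\ge4d$ be a multiple of $4$, and put $P:=1+M+\dots+M^d$. There are $c,\delta_0>0$, depending only on $d$ and $M$, with the following property. For every $\delta\in(0,\delta_0]$ there is an observable system \eqref{eq:ode} with $P$ outputs, satisfying Assumption~\ref{ass} with $\Ead$ the unit ball, such that
\[
\delta<M^{-1/2}\le\sigma_\infty\le\Lambda\le\sqrt2,\qquad\rho(\delta)\le3,
\]
and such that $\sigma(\F)\le c\,\delta^{d}$ for every admissible family $\F$ of fewer than $P^{1/d}/16$ controls.
\end{theorem}

\begin{proof}
Take $N=P$, $A=0$, $C=I$ and $T=1$. Then $\Gamma(\eps)\vv=B(\vv)\vx$, where $\vx=\int_0^1\eps\,dt$ ranges over the unit ball of $\R^M$.

Let $\mathcal W_1\subset\R^{1\times M}$ have dimension $M/4$. For $i=1,\dots,d$, let $\mathcal W_{i+1}\subset\mathcal E_i$ be given by Lemma~\ref{lem:flag} with $p=M^i$, and let $\gamma\le1$ be a constant valid for all $i$. Since $\dim\mathcal W_i=M^i/4$, there is a linear isometry $\iota_i:\mathcal W_i\to\mathcal E_i\cap\mathcal W_{i+1}^\perp$. Identify $\R^K$ isometrically with $\mathcal W_1\times\dots\times\mathcal W_d$. For $\tau\in(0,1]$ and $\vv=(w_1,\dots,w_d)$, let $B(\vv)\in\R^{P\times M}$ have the block rows
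\[
F_0=w_1,\qquad F_i=w_{i+1}+\tau\,\iota_i(w_i)\in\mathcal E_i\quad(i=1,\dots,d),\qquad w_{d+1}:=0 .
\]
By orthogonality, $\norm{B(\vv)}_F^2=(1+\tau^2)\norm{\vv}_2^2$. This gives Assumption~\ref{ass} and the bounds on $\sigma_\infty$ and $\Lambda$. We choose $\delta_0:=\gamma/(2\sqrt M)$ and $\tau:=\delta/\delta_0$.

\emph{The density.} Suppose that $(V,Y)$ is $\delta$-confined, with $y:=\dim Y$ and $\dim V>3y$. Let $Y_i$ be the projection of $Y$ onto the $i$th block. Then $\dim Y_i\le y$ and $\norm{(I-\Pi_{Y_i})F_i}_2\le\delta\norm{\vv}_2$ for $\vv\in V$. We impose linear conditions on $\vv\in V$ for each $i=1,\dots,d$.
\begin{itemize}
\item If $y\le M^i/4$, we require $F_i$ to lie in the subspace given by Lemma~\ref{lem:flag}(b) for $Y_i$. Altogether these are at most $4dy/M\le y$ conditions.
\item If $y>M^i/4$, we require $w_i=0$. Summing a geometric series, these are at most $2y$ conditions.
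\end{itemize}
Some unit vector $\vv\in V$ satisfies all of them. In the first case, $\gamma\tau\norm{w_i}_F\le\gamma\norm{F_i}_F\le\delta$. Hence $\norm{w_i}_F\le1/(2\sqrt M)$ for every $i$, and $1=\norm{\vv}_2^2\le d/(4M)$. This contradiction shows that $\rho(\delta)\le3$.

\emph{Small families.} Since $P\le2M^d$, a family $\F$ as in the statement has $m<M/8$ members. Let $X\subset\R^M$ be spanned by their integrals. Choose $w_1\in\mathcal W_1$ of norm one that vanishes on $X$. For $i=1,\dots,d-1$, use Lemma~\ref{lem:flag}(a) to choose $w_{i+1}\in\mathcal W_{i+1}$ that agrees with $-\tau\iota_i(w_i)$ on $X$ and satisfies $\norm{w_{i+1}}_F\le\tau\norm{w_i}_F/\gamma$. Then $\norm{\vv}_2\ge1$, the blocks $F_0,\dots,F_{d-1}$ vanish on $X$, and $\norm{F_d}_F\le\gamma^{1-d}\tau^d$. Therefore
\[
\sigma(\F)\le\sqrt M\,\gamma^{1-d}\,\delta_0^{-d}\,\delta^d . \qedhere
\]
\end{proof}

On these systems, Theorem~\ref{thm:stable} gives $\sigma(\F)\ge c'\delta^{d-1}$ with at most $d\lceil6P^{1/d}\rceil$ controls, where $c'>0$ does not depend on $\delta$. As $\delta\to0$, no family of fewer than $P^{1/d}/16$ controls reaches this order. The number of controls in Theorem~\ref{thm:stable} is thus optimal in the worst case, up to a factor proportional to $d$. For $d\ge2$, Theorem~\ref{thm:sharp} with $d-1$ in place of $d$ also shows that the exponent in \eqref{eq:stable} cannot be lowered unless the oversampling grows to the order $P^{1/(d-1)}$.

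\section{Conclusions}\label{sec:concl}

For identifiable linear systems with controls as in Assumption~\ref{ass}, the convergence theorem of \cite{BCS} can be strengthened in two respects. With a local retuning step, the greedy sweep returns the minimal number of controls for every system, and the search is polynomial when the number of outputs is fixed or the drift is nonderogatory. With a determinant-based retuning step, positive definiteness becomes the explicit bound \eqref{eq:stable}, and the number of controls needed for it is optimal in the worst case up to a factor proportional to $d$.

The two guarantees belong to different algorithms. We have not bounded the conditioning of the minimal families, and we report no numerical experiments. Both proofs use that the output is linear in the control, so they do not cover the bilinear Hamiltonian problem of \cite{MS}.

\begin{thebibliography}{99}\small

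\bibitem{BHOT} N.~Boull\'e, D.~Halikias, S.~E. Otto, and A.~Townsend, \emph{One-shot identification of analytic systems}, arXiv:2611.30470, 2026.

\bibitem{BCS} S.~Buchwald, G.~Ciaramella, and J.~Salomon, \emph{Analysis of a greedy reconstruction algorithm}, SIAM J. Control Optim., 59 (2021), pp.~4511--4537. Numbering refers to arXiv:2010.16130.

\bibitem{BCS2} S.~Buchwald, G.~Ciaramella, and J.~Salomon, \emph{Gauss--Newton oriented greedy algorithms for the reconstruction of operators in nonlinear dynamics}, arXiv:2308.15450, 2023.

\bibitem{CD} A.~Chkifa and M.~Dolbeault, \emph{Randomized least-squares with minimal oversampling and interpolation in general spaces}, arXiv:2306.07435, 2023.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{Edmonds} J.~Edmonds, \emph{Systems of distinct representatives and linear algebra}, J. Res. Nat. Bur. Standards Sect. B, 71 (1967), pp.~241--245.

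\bibitem{Fedorov} V.~V. Fedorov, \emph{Theory of Optimal Experiments}, Academic Press, 1972.

\bibitem{Flanders} H.~Flanders, \emph{On spaces of linear transformations with bounded rank}, J. London Math. Soc., 37 (1962), pp.~10--16.

\bibitem{FR} M.~Fortin and C.~Reutenauer, \emph{Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank}, S\'em. Lothar. Combin., 52 (2004), Art.~B52f.

\bibitem{Geelen} J.~F. Geelen, \emph{Maximum rank matrix completion}, Linear Algebra Appl., 288 (1999), pp.~211--217.

\bibitem{IKQS} G.~Ivanyos, M.~Karpinski, Y.~Qiao, and M.~Santha, \emph{Generalized Wong sequences and their applications to Edmonds' problems}, J. Comput. System Sci., 81 (2015), pp.~1373--1386.

\bibitem{John} F.~John, \emph{Extremum problems with inequalities as subsidiary conditions}, in Studies and Essays Presented to R.~Courant, Interscience, 1948, pp.~187--204.

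\bibitem{Lovasz} L.~Lov\'asz, \emph{Singular spaces of matrices and their application in combinatorics}, Bol. Soc. Brasil. Mat., 20 (1989), pp.~87--99.

\bibitem{MS} Y.~Maday and J.~Salomon, \emph{A greedy algorithm for the identification of quantum systems}, in Proc. 48th IEEE Conference on Decision and Control, 2009, pp.~375--379.

\bibitem{MR} C.~Musco and I.~Ramesh, \emph{Nearly instance optimal sparse matrix approximation from matrix-vector products}, arXiv:2606.12179, 2026.

\bibitem{SontagBook} E.~D. Sontag, \emph{Mathematical Control Theory}, 2nd ed., Springer, 1998.

\bibitem{Sontag2r} E.~D. Sontag, \emph{For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification}, J. Nonlinear Sci., 12 (2002), pp.~553--583.

\bibitem{SEIM} \emph{A stabilized empirical interpolation method}, preprint, arXiv:2612.41339.

\end{thebibliography}

\end{document}
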